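\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,pifont,tcolorbox}

\newcommand{\sX}{\mathsf X}
\newcommand{\sA}{\mathsf A}
\newcommand{\HX}{\mathcal H_{\mathsf X}}
\newcommand{\HA}{\mathcal H_{\mathsf A}}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\rL}{\mathrm L}
\newcommand{\rC}{\mathrm C}
\newcommand{\rK}{\mathrm K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Quantum Markov Decision Processes:\\ An Eigenvalue Problem for Stationary Optimal Policies}
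\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the finite-dimensional discounted quantum Markov decision processes (q-MDPs) of Saldi, Sanjari and Y\"uksel. Under a semi-definiteness assumption, these authors obtained a linear value function and a stationary optimal policy. They posed the computation of this policy as a bi-linear program and left its efficient solution open. First, with no assumption, we show that the worst-case loss of the best stationary policy lies between $\delta$ and $\delta/(1-\beta)$, where $\beta$ is the discount factor and $\delta$ measures how far the value function is from linear. Next, for open-loop policies, we give a necessary and sufficient condition for the value function to be piecewise linear with a stationary optimal policy at every initial state. Under this strictly weaker condition, and for all but finitely many $\beta$, optimal policies can be chosen among the common eigenvectors of explicit matrices. For rational data they are computed exactly in polynomial time. Computing the value becomes NP-hard if either piecewise linearity or the restriction on $\beta$ is dropped. Finally, for classical-state-preserving closed-loop policies, we show that the earlier assumption is necessary even for the piecewise linear conclusion. Under the earlier assumptions, one semi-definite program gives an $\varepsilon$-optimal stationary policy in either class, for every $\beta$.
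\end{abstract}

\section{Introduction}

This paper asks when a quantum Markov decision process (q-MDP) can be controlled optimally by repeating one channel, and how that channel can be found. For a classical finite MDP with discounted cost, a stationary optimal policy always exists and a linear program produces it \cite{HeLa96}. We show that for q-MDPs with open-loop policies both questions are governed by an eigenvalue problem.

The q-MDP model, with its open-loop and classical-state-preserving closed-loop policies, is due to Saldi, Sanjari and Y\"uksel \cite{SSY1}. The work closest to ours is their second paper \cite{SSY2}. There, a semi-definite program (SDP) is attached to each policy class, and its dual is assumed to have a feasible point that solves the dynamic programming equation (Assumptions~\ref{as1} and~\ref{as2} below). Under this hypothesis the value function is linear, and each initial state has a stationary optimal policy \cite[Theorems 2 and 4]{SSY2}. The policy comes from Kakutani's theorem, and its computation is expressed by two bi-linear programs, (BIL) and (BIL-w). Solving these efficiently is the first open problem in \cite[Section 5.1]{SSY2}.

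Other quantum versions of MDPs have been studied from the viewpoint of complexity \cite{BaBaAa14,TaXi19}. In them, the agent chooses among finitely many operations and sees measurement outcomes. The classical counterpart of an open-loop q-MDP is instead an MDP without observations. For that model, Vlassis, Littman and Barber \cite{VlLiBa12} prove that the bi-linear program for the best randomized stationary policy is NP-hard, while the best deterministic one is found by trying each of the $|\sA|$ actions. A q-MDP with an $|\sA|$-dimensional action space has a continuum of pure actions, so no such enumeration is available a priori. Our main result recovers one. For all but finitely many discount factors, there is a computable list of at most $|\sA|$ pure actions that represents every stationary policy optimal on an open set of initial states.

Several of our tools are borrowed. The description of a value function by the linear costs of fixed policies goes back to Smallwood and Sondik \cite{SmSo73}, and loss bounds with a factor $1/(1-\beta)$ are standard in approximate dynamic programming \cite{SiYe94}. Our optimality equation is a rectangular multiparameter eigenvalue problem; such problems also arise from first-order conditions in system identification \cite{HoKoPl22}. Treating products of unknowns as new unknowns is the familiar device of linearization \cite{KiSh99}. What we add is the observation that, for a q-MDP, the linearized system is square and is invertible for almost every discount factor.

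\subsection{Contributions}

\begin{itemize}
\item[\ding{43}] In Section~\ref{sec2}, we bound the worst-case loss of stationary policies from both sides, for every q-MDP and both policy classes (see Theorem~\ref{thm:loss}). In particular, one stationary policy is optimal at all initial states if and only if the value function is linear.

\item[\ding{43}] In Section~\ref{sec3}, we treat open-loop policies. We characterize the q-MDPs that have a piecewise linear value function and a stationary optimal policy at every initial state (see Theorem~\ref{thm:exist}). This class strictly contains the one in \cite{SSY2}. Outside at most $|\sX|^2|\sA|$ discount factors, where $|\sX|$ is the state dimension, such a q-MDP reduces to a common eigenvector problem (see Theorem~\ref{thm:eig}). For rational data it is then solved exactly in polynomial time (see Theorem~\ref{thm:alg}). Unless $\mathrm P=\mathrm{NP}$, neither piecewise linearity nor the restriction on the discount factor can be removed (see Theorem~\ref{thm:hard}). Under the assumption of \cite{SSY2}, one SDP covers every discount factor (see Proposition~\ref{prop:sdp}).

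\item[\ding{43}] In Section~\ref{sec4}, we treat closed-loop policies. Here the list has a single member, and the assumption of \cite{SSY2} is necessary for the piecewise linear conclusion (see Theorem~\ref{thm:closed}). This member is also found by one SDP (see Proposition~\ref{prop:sdpw}). Thus, under the assumptions of \cite{SSY2}, both (BIL) and (BIL-w) are solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{itemize}

\section{Quantum Markov Decision Processes}\label{sec2}

In this section, we fix the model and prove the results that are common to the two policy classes.

\subsection{Open-loop and Closed-loop Policies}

Let $\HX$ and $\HA$ be complex Hilbert spaces with orthonormal bases indexed by finite sets $\sX$ and $\sA$. We write $\cL(\mathcal H)$, $\cL_H(\mathcal H)$ and $\D(\mathcal H)$ for the linear, Hermitian and density operators on $\mathcal H$. The Hilbert--Schmidt inner product is $\ip\cdot\cdot$, the operator norm is $\|\cdot\|$, and $\dagger$ marks the adjoint of a super-operator.

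A q-MDP consists of a quantum channel $\N$ from $\HX\otimes\HA$ to $\HX$, a cost $c\in\cL_H(\HX\otimes\HA)$, and a discount factor $\beta\in(0,1)$. A policy is a sequence $\{\gamma_t\}$ of channels from $\HX$ to $\HX\otimes\HA$. From the initial state $\rho_0\in\D(\HX)$, its cost is
\[
\sum_{t\ge0}\beta^t\ip c{\gamma_t(\rho_t)},\qquad\text{where }\rho_{t+1}=\N(\gamma_t(\rho_t)).
\]

\begin{definition}[\cite{SSY1,SSY2}]
Let $\rC_o$ be the set of channels $\rho\mapsto\rho\otimes\pi$ with $\pi\in\D(\HA)$. Let $\rC_w$ be the set of channels $\gamma$ with $\tr_\sA\gamma(\kb xx)=\kb xx$ for all $x\in\sX$. A policy is \emph{open-loop} if all $\gamma_t$ lie in $\rC_o$. It is \emph{classical-state-preserving closed-loop}, or briefly \emph{closed-loop}, if all $\gamma_t$ lie in $\rC_w$. It is \emph{stationary} if $\gamma_t$ does not depend on $t$.
\end{definition}

We identify a stationary policy with its channel $\gamma$. In the open-loop case we identify it with $\pi$, or with the unit vector $\psi$ if $\pi=\kb\psi\psi$. The programs (BIL) and (BIL-w) of \cite{SSY2} minimize the cost at $\rho_0$ over the stationary policies of the two classes. The data are called \emph{rational} if $\beta\in\mathbb Q$ and the matrices of $c$, $\N$ and $\rho_0$ have entries in $\mathbb Q(\mathrm i)$.

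\subsection{Dynamic Programming and Cost Operators}

For the rest of this section, $\rC$ is either of the compact convex sets $\rC_o$ and $\rC_w$. Let $V^*(\rho_0)$ be the infimum of the cost over all policies with $\gamma_t\in\rC$. As an infimum of linear functions, $V^*$ is concave. We call it \emph{piecewise linear} if it is the minimum of finitely many linear functions. By \cite[Theorems 1 and 3]{SSY2}, $V^*$ is the unique fixed point of the $\beta$-contraction
\[
\rL V(\rho)=\min_{\gamma\in\rC}\big[\ip c{\gamma(\rho)}+\beta V(\N(\gamma(\rho)))\big]
\]
on continuous functions. The operator $\rL$ is monotone, and $\rL(V+t)=\rL V+\beta t$ for constants $t$.

For $\gamma\in\rC$, put
\[
\Phi_\gamma(\xi)\coloneqq\gamma^\dagger\big(c+\beta\N^\dagger(\xi)\big).
\]
On $\cL_H(\HX)$, this map is monotone for the order $\preceq$, and $\Phi_\gamma(\xi+tI)=\Phi_\gamma(\xi)+\beta tI$. Hence it is a $\beta$-contraction. We call its fixed point $\xi_\gamma$ the \emph{cost operator} of $\gamma$, since the stationary policy $\gamma$ costs $\ip{\xi_\gamma}\rho$ from $\rho$. Iterating $\Phi_\gamma$ gives
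\begin{equation}\label{eq:iter}
\Phi_\gamma(\xi)\preceq\xi+tI\ \Longrightarrow\ \xi_\gamma\preceq\xi+\frac t{1-\beta}I,
\qquad
\Phi_\gamma(\xi)\succeq\xi\ \Longrightarrow\ \xi_\gamma\succeq\xi.
\end{equation}
Considering the policy $(\gamma',\gamma,\gamma,\dots)$ gives
\begin{equation}\label{eq:dev}
\ip{\Phi_{\gamma'}(\xi_\gamma)}\rho\ge V^*(\rho)\qquad\text{for all }\gamma,\gamma'\in\rC,\ \rho\in\D(\HX).
\end{equation}

\begin{definition}
Let $R_\gamma\coloneqq\{\rho:\ip{\xi_\gamma}\rho=V^*(\rho)\}$ be the set of initial states at which the stationary policy $\gamma$ is optimal. We call $\gamma$ \emph{non-degenerate} if $R_\gamma$ spans $\cL_H(\HX)$.
\end{definition}

\begin{proposition}\label{prop:nd}
\textup{(a)} A stationary policy is non-degenerate if it is optimal on a non-empty open subset of $\D(\HX)$, or at one initial state whose trajectory spans $\cL_H(\HX)$. If $\gamma$ is non-degenerate, then $R_\gamma$ contains a positive definite state.

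\textup{(b)} If $V^*$ is piecewise linear and every initial state has a stationary optimal policy, then every initial state has a non-degenerate one.
\end{proposition}

\begin{proof}
(a) A non-empty open subset of $\D(\HX)$ spans $\cL_H(\HX)$. If $\rho\in R_\gamma$ and $\rho'=\N(\gamma(\rho))$, then
\[
\ip c{\gamma(\rho)}+\beta\ip{\xi_\gamma}{\rho'}=V^*(\rho)\le\ip c{\gamma(\rho)}+\beta V^*(\rho'),
\]
so $\rho'\in R_\gamma$. Thus $R_\gamma$ contains the whole trajectory. Next, $R_\gamma$ is convex because $V^*$ is concave. The members of a spanning family have no common kernel vector, so the average of a finite spanning family in $R_\gamma$ is positive definite.

(b) Write $V^*=\min_{j\le k}\ip{\zeta_j}\cdot$ with $k$ minimal. For each $j$, the set where the $j$th function is strictly smaller than the others is open and non-empty. Take a positive definite $\rho$ in it and a stationary $\gamma$ optimal at $\rho$. The function $\ip{\xi_\gamma-\zeta_j}\cdot$ is non-negative near the relative interior point $\rho$ and vanishes at $\rho$. Hence $\xi_\gamma=\zeta_j$, and $\gamma$ is non-degenerate by (a). At every state, one of these $k$ policies is optimal.
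\end{proof}

\begin{proposition}\label{prop:ver}
Let $\F$ be a non-empty compact set of cost operators, and let $W=\min_{\xi\in\F}\ip\xi\cdot$. Then $V^*=W$ if and only if, for all $\xi\in\F$ and $\gamma\in\rC$, there is $\zeta\in\conv\F$ with $\Phi_\gamma(\xi)\succeq\zeta$.
\end{proposition}

\begin{proof}
If the condition holds, then $\rL W(\rho)=\min_\gamma\min_{\xi\in\F}\ip{\Phi_\gamma(\xi)}\rho\ge W(\rho)$. Therefore $W\le\rL^nW\to V^*\le W$. Conversely, if $V^*=W$, then \eqref{eq:dev} gives
$\min_\rho\max_{\zeta\in\conv\F}\ip{\Phi_\gamma(\xi)-\zeta}\rho\ge0$.
By the minimax theorem, one $\zeta$ serves for all $\rho$.
\end{proof}

\subsection{The Loss of Stationary Policies}

We measure the non-linearity of $V^*$ and the worst-case loss of the best stationary policy by
\begin{align*}
\delta&\coloneqq\min\big\{t\ge0:\ V^*\le\ip\xi\cdot\le V^*+t\text{ for some }\xi\in\cL_H(\HX)\big\},\\
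r&\coloneqq\min_{\gamma\in\rC}\ \max_{\rho\in\D(\HX)}\big[\ip{\xi_\gamma}\rho-V^*(\rho)\big].
\end{align*}
Both minima are attained, by compactness.

\begin{theorem}\label{thm:loss}
For every q-MDP and either policy class,
\[
\delta\le r\le\frac\delta{1-\beta}.
\]
In particular, $V^*$ is linear if and only if a single stationary policy is optimal at all initial states.
\end{theorem}

\begin{proof}
Taking $\xi=\xi_\gamma$ shows that $\delta\le r$. Now let $\xi$ attain $\delta$, and put $\ell=\ip\xi\cdot$. Applying $\rL$ to $V^*\le\ell\le V^*+\delta$ gives $V^*\le\rL\ell\le V^*+\beta\delta$, and so
\begin{equation}\label{eq:res}
\ell-\delta\le\rL\ell\le\ell+\beta\delta.
\end{equation}
Thus $\max_\rho\min_\gamma\ip{\Phi_\gamma(\xi)-\xi}\rho\le\beta\delta$. The expression is affine in $\rho$ and in $\gamma$, so the minimax theorem gives one $\gamma$ with $\Phi_\gamma(\xi)\preceq\xi+\beta\delta I$. By \eqref{eq:iter}, its cost is at most $\ell+\beta\delta/(1-\beta)\le V^*+\delta/(1-\beta)$.
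\end{proof}

\begin{remark}\label{rem:sharp}
For open-loop policies, both bounds are attained for every $\beta$. Take $\sX=\sA=\{0,1\}$ and $c=\sum_x\kb xx\otimes\kb xx$. If $\N=\tr_\sA$, then $V^*(\rho)=\min_x\rho_{xx}/(1-\beta)$ and $r=\delta=1/(2-2\beta)$.

If instead $\N(\sigma)=\sum_a\langle a|\tr_\sX\sigma|a\rangle\,\kb aa$, then alternating actions cost nothing after the first step. Hence $V^*(\rho)=\min_x\rho_{xx}$ and $\delta=1/2$. A stationary $\pi$ with diagonal $(p,1-p)$ has worst-case loss
\[
\max\{p,1-p\}+\frac\beta{1-\beta}\big(p^2+(1-p)^2\big),
\]
so $r=\delta/(1-\beta)$. In this second model no initial state has a stationary optimal policy, so an existence theorem needs some hypothesis.
\end{remark}

\section{Algorithms for Open-loop Policies}\label{sec3}

In this section $\rC=\rC_o$. We first derive the eigenvalue formulation, then turn it into a method, and finally show that the restrictions of the method are needed. For $\xi\in\cL(\HX)$, put
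\[
M_\xi\coloneqq c+\beta\N^\dagger(\xi)-\xi\otimes I .
\]
For Hermitian $\xi$ we have $\ip{\Phi_\pi(\xi)-\xi}\rho=\ip{M_\xi}{\rho\otimes\pi}$. The dual SDP of \cite{SSY2} has the constraint $M_\xi\succeq0$, and the hypothesis of that paper reads as follows.

\begin{assumption}[\cite{SSY2}]\label{as1}
Some Hermitian $\xi^*$ satisfies $M_{\xi^*}\succeq0$ and $\min_\pi\ip{M_{\xi^*}}{\rho\otimes\pi}=0$ for all $\rho\in\D(\HX)$.
\end{assumption}

It makes $\ip{\xi^*}\cdot$ a fixed point of $\rL$, so that $V^*=\ip{\xi^*}\cdot$. We impose it only in Proposition~\ref{prop:sdp}.

\subsection{Eigenvalue Formulation of q-MDP with Open-loop Policies}

For $\psi\in\HA$, let $J_\psi:\HX\to\HX\otimes\HA$ be the map $u\mapsto u\otimes\psi$. Consider the following problem.

\begin{tcolorbox}[colback=white]
\[
(\textbf{EIG})\qquad\text{Find }\xi\in\cL(\HX)\text{ and a unit vector }\psi\in\HA\text{ such that }M_\xi J_\psi=0.
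\]
\end{tcolorbox}

Let $\E$ be the set of operators $\xi$ that occur in solutions of (\textbf{EIG}).

\begin{proposition}\label{prop:eig}
\textup{(a)} If $(\xi,\psi)$ solves \textup{(\textbf{EIG})}, then $\xi$ is the cost operator of the stationary policy $\psi$.

\textup{(b)} If $\pi$ is non-degenerate, then $(\xi_\pi,\psi)$ solves \textup{(\textbf{EIG})} for every unit vector $\psi$ in the range of $\pi$.

\textup{(c)} The set $\E$ has at most $(2/(1-\beta))^{|\sA|-1}$ elements.
\end{proposition}

\begin{proof}
(a) We have $\Phi_\psi(\xi)-\xi=J_\psi^*M_\xi J_\psi=0$. The unital completely positive map $\N^\dagger$ does not increase the operator norm. Hence $\Phi_\psi$ is a contraction on all of $\cL(\HX)$, and $\xi=\xi_\psi$. In particular, $\xi$ is Hermitian.

(b) Let $\xi=\xi_\pi$ and $M[\rho]\coloneqq\tr_\sX((\rho\otimes I)M_\xi)$. For $\rho\in R_\pi$ and $\pi'\in\D(\HA)$, \eqref{eq:dev} gives
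\[
\ip{M[\rho]}{\pi'}=\ip{\Phi_{\pi'}(\xi)}\rho-V^*(\rho)\ge0,
\]
with equality at $\pi'=\pi$. Hence $M[\rho]\succeq0$ and $M[\rho]\psi=0$. The last equation is linear in $\rho$, and the complex span of $R_\pi$ is $\cL(\HX)$. It therefore holds for $\rho=\kb yx$, where $M[\rho]$ is the $(x,y)$ block of $M_\xi$. Every block annihilates $\psi$, which means that $M_\xi J_\psi=0$.

(c) Let $(\xi,\psi)$ and $(\xi',\psi')$ be solutions with $\Delta=\xi-\xi'\ne0$. Since $M_{\xi'}$ is Hermitian, $J_{\psi'}^*(M_\xi-M_{\xi'})J_\psi=0$. That is,
\[
\langle\psi'|\psi\rangle\,\Delta=\beta\,J_{\psi'}^*\N^\dagger(\Delta)J_\psi .
\]
Taking norms gives $|\langle\psi'|\psi\rangle|\le\beta$, and so $\kb\psi\psi+\kb{\psi'}{\psi'}\preceq(1+\beta)I$. Choose one $\psi$ for each element of $\E$. The sets of unit vectors $\{\phi:|\langle\phi|\psi\rangle|^2>(1+\beta)/2\}$ are then disjoint. Each has normalized surface measure $((1-\beta)/2)^{|\sA|-1}$.
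\end{proof}

We can now state the existence theorem.

\begin{theorem}\label{thm:exist}
For every q-MDP with open-loop policies, the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] $V^*$ is piecewise linear, and every initial state has a stationary optimal policy.
\item[\textup{(ii)}] $\E\ne\emptyset$, and $V^*=\min_{\xi\in\E}\ip\xi\cdot$.
\item[\textup{(iii)}] $\E\ne\emptyset$, and for all $\xi\in\E$ and $\pi\in\D(\HA)$ there is $\zeta\in\conv\E$ with $\Phi_\pi(\xi)\succeq\zeta$.
\end{itemize}
Moreover, $V^*$ is linear if and only if some $\xi\in\E$ satisfies $\ip{M_\xi}{\rho\otimes\pi}\ge0$ for all states $\rho$ and $\pi$. In that case \textup{(i)--(iii)} hold.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:eig}(a) and (c), $\E$ is a finite set of cost operators. Hence (ii) implies (i), and (ii) is equivalent to (iii) by Proposition~\ref{prop:ver}. Propositions~\ref{prop:nd}(b) and~\ref{prop:eig}(b) show that (i) implies (ii).

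If $V^*$ is linear, Theorem~\ref{thm:loss} gives a $\pi$ that is optimal everywhere. Then (i) holds and $\xi_\pi\in\E$. Both directions of the last equivalence now follow from Proposition~\ref{prop:ver} with a one-element set $\F$.
\end{proof}

\begin{remark}\label{rem:compare}
Assumption~\ref{as1} says that $M_\xi\succeq0$ for some $\xi\in\E$, whereas linearity needs positivity only on product states. The two differ for every $\N$ and $\beta$ once $|\sX|\ge2$ and $|\sA|\ge3$. Indeed, let $c=\sum_{i,j\in\{0,1\}}\kb ij\otimes\kb ji$. This cost is non-negative on product states and vanishes under the action $|2\rangle$. So $V^*=0$, but $M_0=c$ has the eigenvalue $-1$. The first model in Remark~\ref{rem:sharp} shows that (i) is in turn strictly weaker than linearity.

All of these conditions are special. If $\E\neq\emptyset$, then $c=M+\xi\otimes I-\beta\N^\dagger(\xi)$ with $M$ and $\xi$ Hermitian and $MJ_\psi=0$. Such costs depend on $|\sX|^2(|\sA|-1)^2+|\sX|^2+2(|\sA|-1)$ real parameters. For $|\sX|,|\sA|\ge2$ this is less than $|\sX|^2|\sA|^2$. Thus the conclusion (i) itself fails for almost every $c$, while Theorem~\ref{thm:loss} still applies.
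\end{remark}

Problem (\textbf{EIG}) is bi-linear in $(\xi,\psi)$, but it has exactly as many scalar equations as $\xi\otimes\psi$ has entries. To use this, identify $\cL(\HX)\otimes\HA$ with the linear maps from $\HX$ to $\HX\otimes\HA$, so that $\xi\otimes\psi=(\xi\otimes I)J_\psi$. Define a linear operator $\rK$ on this space by
\[
\rK(\xi\otimes\psi)\coloneqq\N^\dagger(\xi)J_\psi .
\]
It is well defined because the right side is bi-linear, and it depends only on $\N$.

\begin{definition}
The discount factor $\beta$ is \emph{resonant} if $\det(I-\beta\rK)=0$. For non-resonant $\beta$, define the $|\sA|\times|\sA|$ matrices $\Xi_{xy}$, for $x,y\in\sX$, by
\begin{equation}\label{eq:Xi}
(I-\beta\rK)^{-1}(cJ_\psi)=\sum_{x,y}\kb xy\otimes\Xi_{xy}\psi\qquad\text{for all }\psi\in\HA .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:eig}
Each channel $\N$ has at most $|\sX|^2|\sA|$ resonant discount factors, and none is smaller than $1/|\sA|$. If $\beta$ is not resonant, then an operator $\xi$ and a unit vector $\psi$ solve \textup{(\textbf{EIG})} if and only if
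\[
\Xi_{xy}\psi=\xi_{xy}\psi\qquad\text{for all }x,y\in\sX .
\]
In that case $|\E|\le|\sA|$.
\end{theorem}

\begin{proof}
The polynomial $\beta\mapsto\det(I-\beta\rK)$ has degree at most $|\sX|^2|\sA|$ and equals $1$ at $0$. For $Z=\sum_aZ_a\otimes|a\rangle$, the components of $\rK Z$ are $(\rK Z)_b=\sum_aJ_b^*\N^\dagger(Z_a)J_a$. Hence $\max_b\|(\rK Z)_b\|\le|\sA|\max_a\|Z_a\|$, and the spectral radius of $\rK$ is at most $|\sA|$.

By the definition of $\rK$,
\[
M_\xi J_\psi=cJ_\psi-(I-\beta\rK)(\xi\otimes\psi).
\]
For non-resonant $\beta$, this vanishes exactly when $\xi\otimes\psi=\sum_{x,y}\kb xy\otimes\Xi_{xy}\psi$. Comparing the coefficients of $\kb xy$ gives the stated system. Finally, common eigenvectors with distinct joint eigenvalues are linearly independent, so $|\E|\le|\sA|$.
\end{proof}

The bound $|\sA|$ is attained by $\sX=\sA$, $\N=\tr_\sA$ and $c=\sum_x\kb xx\otimes\kb xx$, for which $\rK=I$ and $V^*(\rho)=\min_x\rho_{xx}/(1-\beta)$.

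\subsection{Computing the Optimal Cost and Policy}

Theorem~\ref{thm:eig} leads to the following method.

\begin{tcolorbox}[colback=white]
\textbf{Method 1} (non-resonant $\beta$).
\begin{enumerate}
\item Solve the linear system \eqref{eq:Xi} for the matrices $\Xi_{xy}$.
\item List their joint eigenvalues $\xi=(\xi_{xy})$, with one common eigenvector $\psi$ for each.
\item If the list is empty, report that there is no non-degenerate stationary policy. Otherwise return a pair $(\xi,\psi)$ that minimizes $\ip\xi{\rho_0}$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:alg}
Let the data be rational and $\beta$ non-resonant. Then Method 1 can be carried out exactly in time polynomial in the input length. Suppose that some non-degenerate stationary policy is optimal at $\rho_0$. Then the returned $\psi$ is optimal at $\rho_0$ among all open-loop policies, and $V^*(\rho_0)=\ip\xi{\rho_0}$ is an algebraic number of degree at most $|\sA|$.

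The supposition holds for every $\rho_0$ under the conditions \textup{(i)--(iii)} of Theorem~\ref{thm:exist}. If $V^*$ is linear, the policy returned for $\rho_0=I/|\sX|$ is optimal at all initial states.
\end{theorem}

\begin{proof}
Step 1 is Gaussian elimination in dimension $|\sX|^2|\sA|$, which also detects resonance. The running time of Steps 2 and 3 and the degree bound are verified in the appendix.

By Theorem~\ref{thm:eig}, the list is $\E$. By Proposition~\ref{prop:eig}(a), each $\xi$ on it is the cost operator of its $\psi$, so $\ip\xi{\rho_0}\ge V^*(\rho_0)$. By Proposition~\ref{prop:eig}(b), equality holds for some member of the list. The claim about Theorem~\ref{thm:exist} is Proposition~\ref{prop:nd}(b). Finally, let $V^*=\ip{\xi^*}\cdot$ and $\rho_0=I/|\sX|$. The returned $\xi$ satisfies $\xi\succeq\xi^*$ and $\tr\xi=\tr\xi^*$, so $\xi=\xi^*$.
\end{proof}

Method 1 does not verify the supposition of Theorem~\ref{thm:alg}. Without it, any returned value is still the exact cost of the returned policy. Under Assumption~\ref{as1}, resonant discount factors can be handled as well.

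\begin{proposition}\label{prop:sdp}
Let Assumption~\ref{as1} hold, let $\beta\in(0,1)$ be arbitrary, and let $\eta\ge0$. Let $\xi$ be feasible and $\eta$-optimal for
\begin{equation}\label{eq:sdp}
\max_{\xi\in\cL_H(\HX)}\ \tr\xi\quad\text{s.t.}\quad M_\xi\succeq0 .
\end{equation}
Let $\psi$ be a unit vector with $\langle\psi|\tr_\sX M_\xi|\psi\rangle\le\lambda_{\min}(\tr_\sX M_\xi)+\eta$. Then the stationary policy $\psi$ is $2\eta/(1-\beta)$-optimal at all initial states. For rational data, an $\varepsilon$-optimal stationary policy is thus found in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:loss}, $\xi^*=\xi_{\pi^*}$ for some $\pi^*$. Every feasible $\xi$ satisfies $\Phi_{\pi^*}(\xi)\succeq\xi$, so $\xi\preceq\xi^*$ by \eqref{eq:iter}. Hence $\xi^*$ is optimal in \eqref{eq:sdp}, and the given $\xi$ has $\tr(\xi^*-\xi)\le\eta$. Since $\Phi_{\pi^*}(\xi)\preceq\Phi_{\pi^*}(\xi^*)=\xi^*$,
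\[
\lambda_{\min}(\tr_\sX M_\xi)\le\ip{M_\xi}{I\otimes\pi^*}=\tr(\Phi_{\pi^*}(\xi)-\xi)\le\eta .
\]
So $\Phi_\psi(\xi)-\xi$ is positive semi-definite with trace at most $2\eta$. By \eqref{eq:iter}, $\xi_\psi\preceq\xi^*+2\eta I/(1-\beta)$.

For the running time, take a rational $\kappa\ge\max\{1,\|c\|/(1-\beta)\}$ of polynomial length. The extra constraint $\|\xi\|\le3\kappa$ keeps $\xi^*$ feasible. The feasible set then contains the ball of radius $(1-\beta)\kappa/2$ about $-2\kappa I$. With such inner and outer balls, the ellipsoid method finds a feasible $\eta$-optimal point in time polynomial in the input length and $\log(1/\eta)$ \cite{GLS88}. Finding $\psi$ is an approximate Hermitian eigenvalue computation.
\end{proof}

\subsection{Necessity of the Two Restrictions}

By Theorem~\ref{thm:alg}, a rational q-MDP with a stationary optimal policy at every initial state is solvable in polynomial time if $V^*$ is piecewise linear and $\beta$ is not resonant. We now show that neither of the last two conditions suffices alone, unless $\mathrm P=\mathrm{NP}$.

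\begin{theorem}\label{thm:hard}
Consider q-MDPs with rational data in which every initial state has a stationary optimal open-loop policy. Computing $V^*(\rho_0)$ is NP-hard on each of the following subclasses.
\begin{itemize}
\item[\textup{(a)}] $\beta=1/2$, and $\beta$ is not resonant.
\item[\textup{(b)}] $\beta=1-2/|\sA|^2$, and $V^*$ is piecewise linear.
\end{itemize}
For every $|\sA|\ge3$, some model in \textup{(b)} has a value function with $2^{|\sA|-1}$ linear pieces.
\end{theorem}

For (a) we use the Motzkin--Straus theorem \cite{MoSt65}. It states that, for a graph with edge set $E$ and clique number $\omega$, the maximum of $\sum_{\{i,j\}\in E}p_ip_j$ over probability vectors $p$ is $\frac12(1-1/\omega)$. This theorem was applied to stationary policies in \cite{VlLiBa12}, and sums of squares like the one below appear in hardness proofs for separability \cite{Io07}. The new requirement here is that stationary policies be optimal among all policies, at every initial state.

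\begin{proof}
Let $\sA=\{1,\dots,m\}$, $P_i=\kb ii$ and $F_{ij}=\kb ij+\kb ji$. Both models have the form
\[
c=\sum_x\kb xx\otimes c_x,\qquad
\N(\sigma)=\sum_{x,y}\big\langle\kb xx\otimes Q(y|x),\sigma\big\rangle\,\kb yy,
\]
where the operators $Q(y|x)\succeq0$ on $\HA$ satisfy $\sum_yQ(y|x)=I$. We view diagonal operators as functions on $\sX$. For diagonal $\xi$, the operator $\Phi_\pi(\xi)$ is diagonal, with
\begin{equation}\label{eq:cl}
\Phi_\pi(\xi)(x)=\Big\langle c_x+\beta\sum_y\xi(y)Q(y|x),\ \pi\Big\rangle .
\end{equation}

(a) Take a graph on $\sA$ with edge set $E\ne\emptyset$. The states are $*$ and the pairs $(e,b)\in E\times\{\pm1\}$. Each $(e,b)$ is absorbing, and
\[
Q((e,b)|*)=\frac{I+bF_e}{2|E|},\qquad c_*=0,\qquad c_{(e,b)}=-\frac b2F_e .
\]
Write $f_e(\pi)=\ip{F_e}\pi$. Since $\beta=1/2$, \eqref{eq:cl} gives
\begin{align*}
\xi_\pi(e,b)&=-bf_e(\pi),&
\xi_\pi(*)&=-\frac1{2|E|}\sum_ef_e(\pi)^2,\\
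\Phi_{\pi'}(\xi_\pi)(e,b)&=-\frac b2\big(f_e(\pi)+f_e(\pi')\big),&
\Phi_{\pi'}(\xi_\pi)(*)&=-\frac1{2|E|}\sum_ef_e(\pi)f_e(\pi').
\end{align*}
Hence $\Phi_{\pi'}(\xi_\pi)\succeq\frac12(\xi_\pi+\xi_{\pi'})$. Proposition~\ref{prop:ver}, applied to the set of all cost operators, shows that every initial state has a stationary optimal policy.

We have $f_{\{i,j\}}(\pi)^2\le4\pi_{ii}\pi_{jj}$, with equality for pure states with non-negative amplitudes. By the Motzkin--Straus theorem, $V^*(\kb{*}{*})=-(1-1/\omega)/|E|$. This value determines the clique number, whose computation is NP-hard \cite{GaJo79}.

To check non-resonance, write $Z=\sum_{x,y}\kb xy\otimes z_{xy}$ with $z_{xy}\in\HA$. Then
\[
\rK Z=\sum_x\kb xx\otimes\sum_yQ(y|x)z_{yy}.
\]
If $Z=\beta\rK Z$, then $z_{xy}=0$ for $x\neq y$. At an absorbing state, $z_{xx}=\beta z_{xx}$, so $z_{xx}=0$. It follows that $z_{**}=0$ too.

(b) Let $m\ge3$ and $\beta=1-2/m^2$. The states are the pairs $(\{i,j\},b)$ with $i\ne j$ and $b=\pm1$. Put
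\[
\tau=\frac m{m-1},\qquad\theta=\frac1{m-1}-\frac2{m^2}>0 .
\]
Fix $x=(\{i,j\},b)$, and let $P=P_i+P_j$ and $c_x=-\frac{2b}mF_{ij}$. For $b'=\pm1$ and $k\notin\{i,j\}$, define
\begin{align*}
\beta\,Q\big((\{i,j\},b')\,|\,x\big)&=1_{\{b'=b\}}\Big(1-\frac2m\Big)(I-P)+\frac\theta2P,\\
\beta\,Q\big((\{k,j\},b')\,|\,x\big)&=\frac1{2m}\big(\tau P_i+\tau^{-1}P_k+bb'F_{ik}\big),\\
\beta\,Q\big((\{i,k\},b')\,|\,x\big)&=\frac1{2m}\big(\tau P_j+\tau^{-1}P_k+bb'F_{jk}\big).
\end{align*}
All other $Q(y|x)$ are zero. These operators are positive semi-definite, and their sum is diagonal. In this sum, $P_k$ has coefficient $1-\frac2m+\frac2{m\tau}=\beta$, while $P_i$ and $P_j$ have coefficient $\theta+\frac{(m-2)\tau}m=\beta$. So $\N$ is a channel.

For a sign vector $s\in\{\pm1\}^m$, let $\zeta_s(\{i,j\},b)\coloneqq-b\,s_is_j$ and
\[
G_i\coloneqq\sum_{k\ne i}\big(P_i+P_k-s_is_kF_{ik}\big)=I+(m-2)P_i-\sum_{k\ne i}s_is_kF_{ik}.
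\]
Each $G_i$ is positive semi-definite, and $\sum_iG_i=2(mI-\kb ss)$, where $|s\rangle=\sum_is_i|i\rangle$. Summing over $b'$ gives
\begin{align*}
c_x+\beta\sum_y\zeta_s(y)Q(y|x)
&=\zeta_s(x)\Big[\Big(1-\frac2m\Big)(I-P)+\frac2ms_is_jF_{ij}
+\frac1m\sum_{k\ne i,j}\big(s_is_kF_{ik}+s_js_kF_{jk}\big)\Big]\\
&=\zeta_s(x)\Big[I-\frac{G_i+G_j}m\Big].
\end{align*}
Given $\pi$, put $p_l=\ip{G_l}\pi/(2m)\ge0$, so that $\sum_lp_l=1-\langle s|\pi|s\rangle/m\le1$. By \eqref{eq:cl}, $\Phi_\pi(\zeta_s)(x)=\zeta_s(x)(1-2p_i-2p_j)$. If $s^l$ denotes $s$ with the $l$th sign reversed, this says that
\[
\Phi_\pi(\zeta_s)=\Big(1-\sum_lp_l\Big)\zeta_s+\sum_lp_l\,\zeta_{s^l}.
\]
For $\pi=\kb ss/m$ all $p_l$ vanish, so $\zeta_s$ is the cost operator of this stationary policy. Proposition~\ref{prop:ver} now yields
\[
V^*(\rho)=\min_{s\in\{\pm1\}^m}\ip{\zeta_s}\rho\qquad\text{for all }\rho\in\D(\HX).
\]
Thus $V^*$ is piecewise linear, and every initial state has a stationary optimal policy.

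At the uniform mixture of the states $(\{i,j\},s_is_j)$, only $s$ and $-s$ attain the minimum. Hence there are $2^{m-1}$ pieces, each belonging to a non-degenerate policy. As $2^{m-1}>m$, Proposition~\ref{prop:eig}(b) and Theorem~\ref{thm:eig} show that $\beta$ is resonant.

Finally, take a graph on $\sA$ with edge set $E\neq\emptyset$, and let $\rho_0$ be the uniform mixture of the states $(e,-1)$, $e\in E$. Then $V^*(\rho_0)=1-2\mu/|E|$, where $\mu$ is the size of a maximum cut. Computing $\mu$ is NP-hard \cite{GaJo79}.
\end{proof}

\section{Algorithms for Closed-loop Policies}\label{sec4}

In this section $\rC=\rC_w$, and we write $V_w^*$ and $\delta_w$ for $V^*$ and $\delta$. We again identify the non-degenerate policies first and compute them afterwards. A symmetry of $\rC_w$ leaves only one candidate, for every $\beta$.

\subsection{Dynamic and Semi-Definite Programs for Closed-loop Policies}

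We record three facts about $\gamma\in\rC_w$. First, $\gamma(\kb xx)=\kb xx\otimes\pi_x$ for some state $\pi_x$, because its $\sX$-marginal is pure. Second, $\gamma^\dagger(\kb xx\otimes I)$ is positive semi-definite and has the same diagonal as $\kb xx$, so it equals $\kb xx$. Therefore, as in \cite[Section 4.2]{SSY2},
\begin{equation}\label{eq:w}
\ip{\Phi_\gamma(\xi)-\xi}\rho=\ip{M_\xi}{\gamma(\rho)}\qquad\text{for real diagonal }\xi .
\end{equation}
Third, $\gamma(U\cdot U^*)$ lies in $\rC_w$ for every diagonal unitary $U$. Changing the first channel of a policy in this way shows that
\begin{equation}\label{eq:sym}
V_w^*(U\rho U^*)=V_w^*(\rho).
\end{equation}

The value of the dual SDP of \cite{SSY2}, divided by $1-\beta$, is
\[
S(\rho)\coloneqq\sup\big\{\ip\xi\rho:\ \xi\text{ real diagonal},\ M_\xi\succeq0\big\}.
\]
By \eqref{eq:w}, each feasible $\xi$ gives a function $\ell=\ip\xi\cdot$ with $\ell\le\rL\ell$. Hence $S\le V_w^*$. The hypothesis of \cite{SSY2} for this policy class is the following.

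\begin{assumption}[\cite{SSY2}]\label{as2}
Some real diagonal $\xi^*$ satisfies $M_{\xi^*}\succeq0$ and $\min_{\gamma\in\rC_w}\ip{M_{\xi^*}}{\gamma(\rho)}=0$ for all $\rho\in\D(\HX)$.
\end{assumption}

To define our candidate, let $Y_x(v)$ be the $(x,x)$ block of $c+\beta\N^\dagger(\diag v)$, for $v\in\mathbb R^\sX$. Put
\[
\rL_dv(x)\coloneqq\lambda_{\min}(Y_x(v)).
\]
The map $\rL_d$ is monotone and $\rL_d(v+t)=\rL_dv+\beta t$. It is therefore a $\beta$-contraction, with a unique fixed point $\hat v$. Given $v$, choose a unit eigenvector $\phi_x$ for the least eigenvalue of each $Y_x(v)$, and set
\begin{equation}\label{eq:mp}
\gamma_v(\rho)\coloneqq\sum_x\rho_{xx}\,\kb xx\otimes\kb{\phi_x}{\phi_x}.
\end{equation}
This channel measures $x$ and prepares $\phi_x$. It lies in $\rC_w$, and $\Phi_{\gamma_v}(\diag v)=\diag(\rL_dv)$. In particular, $\hat\gamma\coloneqq\gamma_{\hat v}$ has the cost operator $\hat\xi\coloneqq\diag\hat v$.

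\begin{theorem}\label{thm:closed}
For every q-MDP with closed-loop policies, the following hold.
\begin{itemize}
\item[\textup{(a)}] Every non-degenerate stationary policy has the cost operator $\hat\xi$.
\item[\textup{(b)}] For every $\rho$, both $\ip{\hat\xi}\rho-V_w^*(\rho)$ and $V_w^*(\rho)-S(\rho)$ lie in $[0,\delta_w/(1-\beta)]$.
\item[\textup{(c)}] These conditions are equivalent: \textup{(i)} $V_w^*$ is piecewise linear, and every initial state has a stationary optimal policy; \textup{(ii)} $V_w^*$ is linear; \textup{(iii)} $M_{\hat\xi}\succeq0$; \textup{(iv)} Assumption~\ref{as2} holds. Under them, $\hat\gamma$ is optimal at all initial states.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\gamma$ be non-degenerate, let $\rho\in R_\gamma$, and let $H$ be real diagonal. By \eqref{eq:sym}, the function $t\mapsto\ip{\xi_\gamma}{e^{\mathrm itH}\rho e^{-\mathrm itH}}$ is smallest at $t=0$. Differentiating gives $\tr([\xi_\gamma,H]\rho)=0$. Since $R_\gamma$ spans, $\xi_\gamma$ commutes with every such $H$. Hence $\xi_\gamma=\diag v$ for some $v$.

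Now $v(x)=\ip{\Phi_\gamma(\xi_\gamma)}{\kb xx}=\ip{Y_x(v)}{\pi_x}\ge\rL_dv(x)$ for all $x$. Take a positive definite $\rho\in R_\gamma$, by Proposition~\ref{prop:nd}(a). Then \eqref{eq:dev} with $\gamma'=\gamma_v$ gives $\sum_x\rho_{xx}(\rL_dv(x)-v(x))\ge0$. So $\rL_dv=v$, and $v=\hat v$.

(b) Let $\xi$ attain $\delta_w$. By \eqref{eq:sym}, we may average $U^*\xi U$ over the diagonal sign matrices $U$ and so assume $\xi=\diag v$. At $\rho=\kb xx$, the upper bound in \eqref{eq:res} reads $\rL_dv(x)\le v(x)+\beta\delta_w$. Iterating gives $\hat v\le v+\beta\delta_w/(1-\beta)$, which proves the first claim.

Write an arbitrary unit vector of $\HX\otimes\HA$ as $\chi=\sum_xu_x|x\rangle\otimes\chi_x$, with unit vectors $\chi_x$ and $u$. The isometry $|x\rangle\mapsto|x\rangle\otimes\chi_x$ defines a channel in $\rC_w$ that sends $\kb uu$ to $\kb\chi\chi$. By \eqref{eq:w} and the lower bound in \eqref{eq:res}, $\langle\chi|M_\xi|\chi\rangle\ge-\delta_w$. Thus
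\begin{equation}\label{eq:almost}
M_\xi\succeq-\delta_wI .
\end{equation}
Since $M_{\xi-tI}=M_\xi+(1-\beta)tI$, the operator $\xi-\delta_wI/(1-\beta)$ is feasible in the definition of $S$. As $\ip\xi\cdot\ge V_w^*$, this proves the second claim.

(c) Under (i), Proposition~\ref{prop:nd}(b) and part (a) give $V_w^*=\ip{\hat\xi}\cdot$. So (ii) holds and $\hat\gamma$ is optimal everywhere. Under (ii), $\delta_w=0$, so the operator $\xi$ in the proof of (b) equals $\hat\xi$, and \eqref{eq:almost} is (iii). By \eqref{eq:w}, $\ip{M_{\hat\xi}}{\hat\gamma(\rho)}=0$ for all $\rho$, so (iii) implies (iv). Under (iv), $\ip{\xi^*}\cdot$ is a fixed point of $\rL$, and (i) follows from Theorem~\ref{thm:loss}.
\end{proof}

\subsection{Computing the Optimal Cost and Policy}

The candidate $\hat\gamma$ is obtained as follows.

\begin{tcolorbox}[colback=white]
\textbf{Method 2} (any $\beta$).
\begin{enumerate}
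\item Maximize $\sum_xv(x)$ over $v\in\mathbb R^\sX$, subject to $Y_x(v)\succeq v(x)I$ for all $x\in\sX$.
\item Return $\diag v$ and the channel $\gamma_v$ in \eqref{eq:mp}.
\end{enumerate}
\end{tcolorbox}

\begin{proposition}\label{prop:sdpw}
Method 2 returns $\hat\xi$ and $\hat\gamma$. Suppose that some non-degenerate stationary closed-loop policy is optimal at $\rho_0$, which holds for every $\rho_0$ under Assumption~\ref{as2}. Then $\hat\gamma$ is optimal at $\rho_0$. For rational data, a stationary policy that is $\varepsilon$-optimal at $\rho_0$ is found in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{proposition}

\begin{proof}
The constraints say that $v\le\rL_dv$, which implies $v\le\hat v$. Since $\hat v$ is feasible, it is the unique maximizer. The claims about optimality follow from Theorem~\ref{thm:closed}(a) and (c).

The balls in the proof of Proposition~\ref{prop:sdp}, restricted to diagonal operators, serve here too. So the ellipsoid method finds a feasible $\eta$-optimal $v$, and then $\hat v\le v+\eta$. Choose unit vectors $\phi_x$ with
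\[
\langle\phi_x|Y_x(v)|\phi_x\rangle\le\rL_dv(x)+\eta\le\hat v(x)+\eta\le v(x)+2\eta .
\]
By \eqref{eq:iter}, the channel \eqref{eq:mp} built from these vectors has cost operator at most $\hat\xi+2\eta I/(1-\beta)$. Take $\eta=(1-\beta)\varepsilon/2$.
\end{proof}

\section{Conclusion}

We have characterized, for both policy classes, the q-MDPs with a piecewise linear value function and a stationary optimal policy at every initial state. For open-loop policies and a non-resonant discount factor, at most $|\sA|$ pure actions suffice, and linear algebra finds them exactly. For closed-loop policies, one measure-and-prepare channel suffices, and one SDP finds it. For all other models, the worst-case loss of the best stationary policy matches the non-linearity of the value function up to the factor $1/(1-\beta)$.

\subsection{Some Open Questions}

One case with a linear open-loop value function is not covered by our methods: the case in which $\beta$ is resonant and Assumption~\ref{as1} fails. We do not know its complexity. Also, the discount factor in Theorem~\ref{thm:hard}(b) tends to $1$ as $|\sA|$ grows. We do not know whether that hardness result persists for a fixed $\beta$.

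\section{Appendix}

\subsection{Exact Computation of Common Eigenvectors}

Here we verify that Steps 2 and 3 of Method 1 take polynomial time. The subspace construction follows Shemesh's criterion \cite{Sh84,JaPa13}. Let $m=|\sA|$ and $n=|\sX|^2$, and relabel the matrices $\Xi_{xy}$ as $\Xi_1,\dots,\Xi_n$. Their entries lie in $\mathbb Q(\mathrm i)$ and have polynomial length.

Let $q_k$ be the square-free part of the characteristic polynomial of $\Xi_k$. Let $\mathcal W$ be the largest subspace that is invariant under all $\Xi_k$ and is annihilated by all the matrices $[\Xi_k,\Xi_l]$ and $q_k(\Xi_k)$. Every common eigenvector lies in $\mathcal W$. On $\mathcal W$ the matrices $\Xi_k$ commute and are diagonalizable, so $\mathcal W$ is the span of the common eigenvectors.

The annihilator of $\mathcal W$ is the smallest space of row vectors that contains the rows of all $[\Xi_k,\Xi_l]$ and $q_k(\Xi_k)$ and is closed under right multiplication by the $\Xi_k$. Build a basis of it greedily. There are at most $m$ basis vectors, and each is one of these rows times a product of fewer than $m$ matrices $\Xi_k$. Hence $\mathcal W$ is found in polynomial time. If $\mathcal W=\{0\}$, the list is empty.

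Otherwise, let $B_t$ be the restriction of $\sum_kt^{k-1}\Xi_k$ to $\mathcal W$. Two distinct joint eigenvalues give the same eigenvalue of $B_t$ for fewer than $n$ values of $t$. So some $t\in\{1,\dots,nm^2\}$ separates all of them. We find such a $t$ by maximizing the degree of the square-free part of the characteristic polynomial of $B_t$. The eigenvectors of this $B_t$ are exactly the common eigenvectors.

By Cai's theorem \cite{Cai94}, the Jordan form of a rational matrix and a transformation matrix can be computed exactly in polynomial time. Each eigenvector is expressed in the number field of its eigenvalue. We apply this to
\[
\begin{pmatrix}\operatorname{Re}B_t&-\operatorname{Im}B_t\\ \operatorname{Im}B_t&\operatorname{Re}B_t\end{pmatrix}.
\]
The map $(u,w)\mapsto(u+\mathrm iw,u-\mathrm iw)$ makes this matrix similar to $B_t\oplus\overline{B_t}$. As $(u,w)$ runs through an eigenbasis, the non-zero vectors $u+\mathrm iw$ are eigenvectors of $B_t$ that span $\mathcal W$. We keep one for each eigenvalue, and applying the $\Xi_k$ to it gives its joint eigenvalue. This completes Step 2.

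Finally, for $\xi\in\E$, the real number $\ip\xi{\rho_0}$ is an eigenvalue of $\sum_{x,y}(\rho_0)_{yx}\Xi_{xy}$. It is therefore a root of the real part of the characteristic polynomial of this matrix. That real part is a monic rational polynomial of degree $m$ and polynomial length. Its real roots can be isolated and compared exactly in polynomial time, which completes Step 3 and gives the degree bound.

\end{document}
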